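# Left-Stochastic Matrix Factorization Is Universal, Even Near a Perfect Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A left-stochastic decomposition (LSD) explains a similarity matrix as the inner products of cluster probabilities. When the rank equals the number of clusters $k$, finding one means rotating a point set into a simplex. We show that this rotation problem can reproduce any bounded system of polynomial equations and non-strict inequalities with rational coefficients. A system of size $N$ needs only $k=N^{1/2+o(1)}$ clusters, and the exponent $1/2$ is optimal. The matrix we construct has rank $k$, is strictly positive, and is as close as desired to the kernel of a perfect clustering. All its non-negative factorizations of inner dimension $k$ are rescaled LSDs.

It follows that, with $k$ part of the input, exact LSD and exact non-negative matrix factorization with inner dimension equal to the rank are complete for the existential theory of the reals. Testing uniqueness is complete for the complementary class. For unique LSDs of rank $k$, the worst-case exponent in a perturbation bound is $2^{-k^{2-o(1)}}$. On suitable instances and starting points, the alternating rotation algorithm keeps a wrong clustering for doubly exponentially many iterations.

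**Keywords:** clustering, non-negative matrix factorization, rotation, universality, existential theory of the reals, completely positive

## 1. Introduction

Factorization methods for clustering read the memberships of $n$ samples from the factors of a matrix. For a similarity matrix $K$, Arora et al. (2013) proposed to solve

$$\underset{c>0,\ P\in\mathbb R^{k\times n}}{\text{minimize}}\ \ \Big\|K-\frac1cP^TP\Big\|_F^2\qquad\text{subject to}\quad P\ge0,\ \ P^T\mathbf 1_k=\mathbf 1_n. \tag{1}$$

They observed that exact solutions differ by rotations of the probability simplex. From this they derived an algorithm, a sufficient condition for a unique clustering, and an error bound that holds up to a rotation. Three questions remain. Can the rotation be found efficiently? Can one tell when it is unique? When it is unique, how strongly does the data determine it?

The same questions arise for non-negative matrix factorization (NMF) when the inner dimension equals the rank. This is the usual setting of identifiability theory, and Vavasis (2009) proved it NP-hard. Shitov (2016) proved a universality theorem for NMF, but without requiring the rank to equal the inner dimension.

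This paper answers the three questions in the worst case, by showing that the set of feasible rotations can be any compact set described by rational polynomial constraints. The same matrix gives the corresponding result for NMF. Section 2 states this theorem and its consequences for complexity, uniqueness and stability. Section 3 treats the rotation algorithm and discusses earlier work. Open questions follow in Section 4.

### 1.1 Factorizations Whose Inner Dimension Is the Rank

Throughout, $K$ has rank $k$. We write $\|\cdot\|$ for the Euclidean and operator norms.

**LSD:** An LSD of $K$ is a feasible $P$ attaining zero in (1) for some $c$.**LSD clustering:** This is a partition obtained by sending each sample to a largest entry of its column in an LSD.

**NMF:** An NMF of $K$ is a pair of non-negative $k\times n$ matrices with $K=W^TH$. It is *symmetric* if $W=H$. It is *equivalent* to $(D\pi W,D^{-1}\pi H)$ for every permutation matrix $\pi$ and positive diagonal $D$. Uniqueness is always meant up to equivalence, which for LSDs means up to relabeling.

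**Ideal kernel:** This is the zero-one matrix recording which samples share a cluster in a partition.

Suppose $K=P^TP$, where $P$ is a real $k\times n$ matrix with unit column sums. Comparing row spaces shows that every NMF has the form

$$W=AP,\qquad H=BP,\qquad A^TB=I. \tag{2}$$

An LSD is $\sqrt c\,RP$ with $R$ orthogonal. Its column sums give $\sqrt c\,R^T\mathbf 1=\mathbf 1$, so $c=1$ and $R\mathbf 1=\mathbf 1$.

### 1.2 Polynomial Systems

A *system* has variables in $[-1,1]$, product equations $x_ux_v=x_w$, and non-strict linear inequalities with rational coefficients. Its *size* is the number of variables plus the number of their occurrences in constraints. Any rational polynomial equations and non-strict inequalities on the cube can be put in this form by naming monomials.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations. It contains NP and is widely believed to be larger. Its complementary class is $\forall\mathbb R$.

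## 2. Theory

We state the main theorem, split its construction into two steps, and draw the consequences. Proofs are deferred to the appendices.

### 2.1 Possible Families of Factorizations

**Theorem 1 (Universality)** *Given a system of size $N\ge2$ with solution set $S$, and a rational $\varepsilon\in(0,1/4)$, one can compute in polynomial time a rational positive semidefinite $n\times n$ matrix $K$ of rank $k$, where*

$$k\le\sqrt N\,e^{O(\sqrt{\log N})},\qquad n=O(k^2).$$

*Its entries are strictly positive and within $\varepsilon$ of those of an ideal kernel with $k$ clusters. There is a continuous map $x\mapsto P(x)$ on $S$ such that:*

*(a) $P(x)$ is an LSD of $K$, and gives every sample probability at least $1-\varepsilon$ of belonging to its ideal cluster;*

*(b) every NMF of $K$ is equivalent to $(P(x),P(x))$ for exactly one $x\in S$;*

*(c) the coordinates of this $x$ lie in the field generated over $\mathbb Q$ by the entries of the NMF.*

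Thus the LSDs form $k!$ disjoint copies of $S$. The exponent $1/2$ cannot be lowered. The unconstrained cube has size and dimension $N$, while the rotations fixing $\mathbf 1$ have dimension less than $k^2/2$. Nor can $\varepsilon$ be zero, since one pure sample per cluster determines the LSD.

**Corollary 2 (Topology and Arithmetic)** *Among strictly positive rational matrices arbitrarily close to ideal kernels:*

*(a) the space of LSDs modulo relabeling can be homeomorphic to any finite simplicial complex;*

*(b) for every real algebraic number $\alpha$, some matrix has a unique LSD, and the entries of each of its NMFs generate a field containing $\alpha$.*

### 2.2 Decomposition of the Construction

A *test* on a $d\times d$ matrix $G$ is an inequality

$$\langle\ell,Gf\rangle\ge\beta,$$

where $\ell$ and $\beta$ are rational, $\|\ell\|\le1$, $|\beta|\le1$, and $f$ is either $e_a$ or $e_a+e_b$ with $a\ne b$. In any list of tests, the pairs $\{a,b\}$ used must form a graph of maximum degree at most four. Let $\mathcal G$ be the set of invertible $G$ such that both $G$ and $G^{-T}$ pass every test.

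Call a system *sparse* if each constraint has at most three variables and each variable occurs in at most five constraints. We also require that, in each inequality, the absolute values of the coefficients and the constant term sum to at most one. Let $S_0\supseteq S$ be the set of points of the cube that satisfy the product equations.

**Proposition 3 (From Systems to Tests)** *Consider a sparse system with at most $N$ variables and at most $N$ constraints, where $N\ge2$. There is $d$ with $\sqrt N\le d\le\sqrt N e^{O(\sqrt{\log N})}$ for which the following holds. Given a rational $\eta_0\in(0,1/2)$, one can compute in polynomial time $O(d^2)$ tests and a rational $\eta\ge\eta_0d^{-O(1)}$. There is a continuous map $G:S_0\to O(d)$ such that:*

*(a) $\|G(x)-I\|\le\eta_0$, and $I$ fails no test by more than $\eta_0$;*

*(b) for each variable $v$ there are indices $b,i$ with $G(x)_{bi}=\eta x_vG(x)_{ii}$;*

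*(c) if $x$ violates no inequality by more than $\zeta\ge0$, then $G(x)$ fails no test by more than $\zeta$;*

*(d) $\mathcal G=\{G(x):x\in S\}$.*

**Proposition 4 (From Tests to Similarities)** *There is an absolute integer $C$ with the following property. Let $d\ge2$, let $\varepsilon\in(0,1/4)$ be rational, and put $\eta_0=\varepsilon^2d^{-C}$. Take $O(d^2)$ tests, none of which $I$ fails by more than $\eta_0$.*

*One can compute in polynomial time rational matrices $U\in\mathbb R^{k\times d}$ and $P\in\mathbb R^{k\times n}$, with $4d<k\le36d+1$ and $n=O(k^2)$. They satisfy $U^TU=I$ and $U^T\mathbf 1=0$, and $P$ has rank $k$ and unit column sums. Put*

$$R_G=I+U(G^T-I)U^T.$$

*(a) $K=P^TP$ is strictly positive and entrywise within $\varepsilon$ of an ideal kernel with $k$ clusters.*

*(b) Every NMF of $K$ is equivalent to $(R_GP,R_{G^{-T}}P)$ for some $G\in\mathcal G$.*

*(c) Suppose $G$ is orthogonal, $\|G-I\|\le\eta_0$, and $G$ fails no test by more than $\zeta\ge0$. Then each column of $R_GP$ is within $2\zeta$ of the simplex, and its entry in its ideal cluster is at least $1-\varepsilon$.*

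### 2.3 Deciding Existence and Uniqueness

**Theorem 5 (Complexity)** *Fix a rational $\varepsilon\in(0,1/4)$. Consider rational, strictly positive, positive semidefinite inputs $K$, whose rank $k$ is not fixed.*

*(a) Deciding whether $K$ has an LSD is $\exists\mathbb R$-complete. The same holds for a symmetric NMF and for an NMF.*

*(b) For each of the three factorizations, deciding uniqueness is $\forall\mathbb R$-complete, even when existence is promised.*

*(c) Deciding whether the LSD clustering is unique is $\forall\mathbb R$-complete, even when an LSD is promised to exist.*

*Parts (a) and (b) hold for inputs entrywise within $\varepsilon$ of an ideal kernel with $k$ clusters. Part (c) holds for inputs that have this property after one sample is deleted.*

Unless $\exists\mathbb R=\mathrm{NP}$, neither existence nor non-uniqueness has short, efficiently checkable certificates in general. By the equivalence proved by Vavasis (2009), deciding whether a simplex fits between a full-dimensional point set and a surrounding polyhedron is also $\exists\mathbb R$-complete.

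### 2.4 Error Bounds up to Relabeling

A rotation can change a clustering, so one would like an error bound in which only a permutation is free. Consider the matrices $K=P^TP$ of rank $k$ that have a unique LSD $P$. Let $\vartheta_k$ be the supremum of the exponents $\vartheta$ for which every such $K$ admits a constant $C_K$ with

$$\min_\pi\|\hat P-\pi P\|_F\le C_K\|K-\hat P^T\hat P\|_F^{\vartheta}\qquad\text{for all left-stochastic }\hat P\in\mathbb R^{k\times n}. \tag{3}$$

**Theorem 6 (Perturbation Exponent)** *As $k\to\infty$,*

$$2^{-O(k^2)}\le\vartheta_k\le2^{-k^{2-o(1)}}.$$

## 3. Consequences for LSD Algorithms

We now apply the construction to the rotation algorithm and compare it with earlier results.

### 3.1 Alternating Minimization

Let $Q$ be a $k\times n$ matrix with unit column sums and $Q^TQ=K$. The alternating form of the algorithm (Arora et al., 2013, Section 3.4) repeats

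$$P_t=(R_tQ)_\Delta,\qquad R_{t+1}\in\underset{R\in SO(k),\ R\mathbf 1=\mathbf 1}{\arg\min}\ \|RQ-P_t\|_F, \tag{4}$$

where $(\cdot)_\Delta$ projects each column onto the simplex.

**Theorem 7 (Iteration Lower Bound)** *For infinitely many $k$ there is a strictly positive rational $K$ of rank $k$ and encoding length $k^{O(1)}$, with a unique LSD and a unique LSD clustering, for which the following holds. There are a starting rotation and a number*

$$T=2^{2^{k^{2-o(1)}}}$$

*such that, for every $t\le T$, we have $\|K-P_t^TP_t\|_F\le1/T$, yet the clustering read from $P_t$ misassigns at least a quarter of the samples under every relabeling.*

For comparison, Lloyd's algorithm for $k$-means can take exponentially many iterations (Vattani, 2011), but it has only $k^n$ assignments to visit.

### 3.2 Related Results

Universality theorems go back to Mnëv (1988). The closest to ours are those of Shitov (2016) for NMF and of Dobbins et al. (2019) for nested polytopes. Their statements allow the inner dimension to exceed the rank, or the nested polytope to have more vertices than a simplex. Likewise, the irrational example of Chistikov et al. (2017) has rank four and inner dimension five. Majumdar (2026) proves $\exists\mathbb R$-completeness for a constrained variant of non-negative Gram factorization. Theorem 1 uses a fully specified matrix whose rank equals the inner dimension, and that dimension is nearly optimal.

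In this regime, Mond et al. (2003) studied the topology of the factorization space, and Krone and Kubjas (2021) studied uniqueness through rigidity theory. Sufficient conditions for uniqueness include separability (Donoho and Stodden, 2003) and sufficient scattering (Huang et al., 2014). Under an expanded scattering condition, Barbarino et al. (2025) obtain a square-root error bound for minimum-volume factorization. Theorem 6 shows that, for LSD, uniqueness alone gives far less.

For fixed inner dimension, exact NMF is solvable in polynomial time (Arora et al., 2012; Moitra, 2016), so $k$ must grow in Theorem 5. Least-squares NMF is a different problem, and is NP-hard already in rank two (Vandaele, 2026).

Our proofs borrow three ideas. Progression-free sets isolate many scalar products within one matrix product, as in Ruzsa and Szemerédi (1978) and Coppersmith and Winograd (1990). A tight frame is lifted to an orthonormal basis, as in Naimark's dilation theorem. A stress matrix forces inequalities to be tight, as in Connelly (1982).

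## 4. Conclusions, Further Discussion, and Open Questions

Rotating a point set into a simplex with $k$ vertices can encode an arbitrary bounded system of size $k^{2-o(1)}$. Symmetry, positivity and closeness to an ideal kernel do not reduce this expressive power.

These are worst-case statements about exact or very accurate factorization. In Theorem 1 the hard clustering is evident, and the difficulty lies in the probabilities. It passes to the clustering once a borderline sample is added. We make no hardness claim at fixed additive accuracy, and Theorem 7 does not concern random starting points.

Two questions seem natural. Can the factor $e^{O(\sqrt{\log N})}$ be removed? It enters only through progression-free sets. Does universality survive when the number of clusters is allowed to be a large multiple of the rank?

## Appendix A. Proof of Proposition 3

**Proof** The matrix $G$ will be block diagonal. Its main block $g$ stores the variables, and small additional blocks fix the lengths of the columns of $g$.

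*Step 1: distributing the constraints.* By Behrend (1946), one can construct $D\subseteq[m]$ in time polynomial in $m$, with $|D|\ge me^{-O(\sqrt{\log m})}$ and no nontrivial three-term progression. Choose $m\le\sqrt Ne^{O(\sqrt{\log N})}$ with $m|D|\ge N$. In particular $N\le m^2$.

We use five layers $\mathcal A,\mathcal B,\mathcal H_1,\mathcal H_2,\mathcal H_3$, each with $M=43m$ nodes. Every node *holds* a set of variables, possibly empty.

Give the product equations distinct labels $(a,r)\in[m]\times D$. If $x_ux_v=x_w$ has label $(a,r)$, then node $a+r$ of $\mathcal A$ holds $u$, and node $a+2r$ of $\mathcal B$ holds $v$ and $w$. Call these two nodes a *product pair*. The pair determines the label. Assign the inequalities to nodes of $\mathcal A$, at most $m$ per node, and let each node hold the variables of its inequalities.

Each node so far holds at most $4m$ variables, and each variable is held by at most ten nodes. Greedily color the variables with $40m+1$ colors so that variables held by a common node have different colors. Split the color classes into pieces of size at most $m$. This gives a coloring $\chi_1$ with values in $[42m]$.

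Let $\chi_2(v)\in[m]$ be the position of $v$ in its class, and put $\chi_3=\chi_1+\chi_2$. Any two of these three numbers determine $v$. Let node $\chi_j(v)$ of $\mathcal H_j$ hold $v$, for $j=1,2,3$.

Join these three nodes in a triangle of *links* labeled $v$. Also link node $\chi_1(v)$ of $\mathcal H_1$ to every node of $\mathcal A\cup\mathcal B$ that holds $v$, with the same label. By construction, two nodes are joined by at most one link.

*Step 2: node vectors.* Node $i$ has local values $\xi_{iv}\in[-1,1]$ for the variables it holds, which must satisfy its assigned inequalities. We encode them in a vector $y_i\in\mathbb R^{d_0}$, where $d_0=16M+m$.

The first $5M$ coordinates are indexed by the nodes. On these, $y_i$ equals

$$e_i+\sum_{j<i,\ j\text{ in the layer of }i}L_{ij}e_j,$$

with free coefficients $L_{ij}$. The remaining coordinates form six blocks. Each block belongs to two layers, and the vectors of other layers vanish on it.

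Each of the five pairs of layers that can carry links has a block $\mathbb R^M\oplus\mathbb R^M$. Here a node $i$ of the first layer has entries $\eta(e_i,X_i)$, and a node $j$ of the second has entries $\eta(-Y_j,e_j)$. If $i,j$ have a link labeled $v$, set $X_{ij}=\xi_{iv}$ and $Y_{ji}=\xi_{jv}$. Otherwise set both to zero. The inner product is $\eta^2(\xi_{iv}-\xi_{jv})$ for linked nodes and zero for unlinked ones.

The pair $\mathcal A,\mathcal B$ has a block $\mathbb R^m\oplus\mathbb R^M$. Here $i\in\mathcal A$ has entries $\eta(X_i',e_i)$, and $j\in\mathcal B$ has entries $\eta(Y_j',-Z_j)$. For an equation $x_ux_v=x_w$ with label $(a,r)$ and product pair $(i,j)$, set

$$X'_{ia}=\xi_{iu},\qquad Y'_{ja}=\xi_{jv},\qquad Z_{ji}=\xi_{jw}.$$

All other entries of $X'$ and $Y'$ are zero, and all other entries of $Z$ are free.

For this pair $(i,j)$, a term $X'_{ia'}Y'_{ja'}$ can be nonzero only if $i=a'+r'$ and $j=a'+2r''$ with $r',r''\in D$. Since $j-i=r$, this gives $r+r'=2r''$. Hence $r=r'=r''$ and $a'=a$. The inner product of a product pair is therefore

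$$\eta^2(\xi_{iu}\xi_{jv}-\xi_{jw}). \tag{5}$$

*Step 3: the tests.* Put $d=5d_0$, and let

$$c_0=\frac{1-\eta^2}{1+\eta^2},\qquad s_0=\frac{2\eta}{1+\eta^2}.$$

We impose the following conditions.

1. $G=g\oplus\gamma_1\oplus\dots\oplus\gamma_{d_0}$, where $g$ is $d_0\times d_0$ and each $\gamma_t$ is $4\times4$.
2. $g_{tt}\ge1/2$ for every $t$.
3. For $i\le5M$, column $i$ of $g$ is $g_{ii}$ times a node vector for $i$.
4. For $t>5M$, column $t$ of $g$ vanishes below the diagonal.
5. $\gamma_t=\begin{pmatrix}c_0I_2&E_t\\-E_t^T&c_0I_2\end{pmatrix}$, with $(E_t)_{12}\ge0$ and $(E_t)_{22}\ge0$.
6. $(E_t)_{11}=s_0g_{tt}$.

Conditions 1–4 are linear conditions on single columns, once the constraints on $\xi_i$ are multiplied by $\eta g_{ii}$. Condition 5 consists of conditions on single entries together with $\gamma_t+\gamma_t^T=2c_0I$. The latter says that $\langle f,Gf\rangle=c_0\|f\|^2$ for $f=e_a$ and $f=e_a+e_b$ within the block. Given condition 1, condition 6 is

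$$\langle e_{(t,1)}-s_0e_t,\ G(e_t+e_{(t,3)})\rangle=0,$$

where $(t,j)$ is coordinate $j$ of block $\gamma_t$.

Write each equality as two inequalities, and halve all inequalities. We obtain $O(d^2)$ tests whose graph has maximum degree four. The identity fails each by at most $O(\eta)$.

*Step 4: construction of $G(x)$.* Given $x\in S_0$, set $\xi_{iv}=x_v$. Set each free $Z_{ji}$ to $\langle X_i',Y_j'\rangle$. Vectors in different layers are now orthogonal.

Let $\tilde y_i$ be the part of $y_i$ beyond the first $5M$ coordinates. For $j<i$ in one layer, define recursively

$$L_{ij}=-\sum_{l<j}L_{il}L_{jl}-\langle\tilde y_i,\tilde y_j\rangle. \tag{6}$$

Then all node vectors are mutually orthogonal.

Their first $5M$ coordinates form a unit triangular matrix. So for each $t>5M$ there is a unique vector

$$y_t\in e_t+\operatorname{span}(e_1,\dots,e_{5M})$$

orthogonal to all node vectors. Let $g(x)$ be the Gram–Schmidt orthonormalization of $y_1,\dots,y_{d_0}$. This only rescales the node vectors, and it satisfies condition 4. With $q=g(x)_{tt}$, put

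$$E_t=s_0\begin{pmatrix}q&\sqrt{1-q^2}\\-\sqrt{1-q^2}&q\end{pmatrix}. \tag{7}$$

This defines an orthogonal $G(x)$, continuous in $x$.

The entries of $\tilde y_i$ have absolute value at most $\eta m$, so $|\langle\tilde y_i,\tilde y_j\rangle|\le\eta^2d^3$. If $\eta^2d^3\le1/(4M)$, induction in (6) gives $|L_{ij}|\le2\eta^2d^3$. Thus, for $\eta$ below a fixed inverse power of $d$, the matrix $(y_1,\dots,y_{d_0})$ and its orthonormalization are within $\eta d^{O(1)}$ of $I$. Also $\|\gamma_t-I\|\le2\eta$.

Taking $\eta=\eta_0d^{-C'}$ for a large absolute integer $C'$ proves (a), and with it condition 2. For (b), use the entry in which a node of $\mathcal H_1$ stores $x_v$ for its link to $\mathcal H_2$. The only tests that $G(x)$ can fail are the inequalities of the system multiplied by $\eta g_{ii}/2\le1$. This proves (c), and also that $G(x)\in\mathcal G$ for $x\in S$.

*Step 5: there are no other solutions.* Let $G\in\mathcal G$, and mark the quantities belonging to $G^{-T}$ with a star. Since $g^Tg^*=I$, we have $\langle y_i,y_j^*\rangle=0$ for all distinct nodes $i,j$.

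A link labeled $v$ gives $\xi_{iv}=\xi^*_{jv}$ and $\xi^*_{iv}=\xi_{jv}$. Going twice around the triangle of $v$ shows that its three starred and three unstarred values coincide. Call their common value $x_v$. The other links show that every starred or unstarred copy of $v$ equals $x_v$. The inequalities hold by condition 3, and the product equations hold by (5). Hence $x\in S$.

Orthogonality between $\mathcal A$ and $\mathcal B$ now forces the free entries of $Z$ and $Z^*$ to take the values of Step 4. Within a layer, for $j<i$,

$$L_{ij}+\sum_{l<j}L_{il}L^*_{jl}+\langle\tilde y_i,\tilde y_j\rangle=0,$$

and the same holds with $L$ and $L^*$ exchanged. By induction, both equal the solution of (6).

For $t>5M$, the vectors that are supported on the first $t$ coordinates and orthogonal to all node vectors form the span of $y_{5M+1},\dots,y_t$. Induction on $t$, using $g^Tg^*=I$, shows that column $t$ of both $g$ and $g^*$ is parallel to column $t$ of $g(x)$. By condition 2,

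$$g=g(x)\Lambda,\qquad g^*=g(x)\Lambda^{-1}$$

for a positive diagonal matrix $\Lambda$.

Both $\gamma_t$ and $\gamma_t^{-T}$ satisfy condition 5, so

$$2c_0I=\gamma_t^{-1}+\gamma_t^{-T}=\gamma_t^{-1}(\gamma_t^T+\gamma_t)\gamma_t^{-T}=2c_0(\gamma_t^T\gamma_t)^{-1}.$$

Thus $\gamma_t$ is orthogonal, and $\gamma_t^*=\gamma_t$. Condition 6 gives $g_{tt}=g^*_{tt}$, so $\Lambda=I$. Finally, $E_t/s_0$ is orthogonal with first entry $g_{tt}>0$, and the signs in condition 5 force (7). Hence $G=G(x)$. ■

## Appendix B. Proof of Proposition 4

**Proof** *Step 1: the clusters.* Form a list $f_1,\dots,f_J$ containing $e_a+e_b$ and $e_a-e_b$ for every edge of the test graph, and $9-2\deg(a)\ge1$ copies of each $e_a$. Then $\sum_jf_jf_j^T=9I$, so $d\le J\le9d$.

Use $k=4J+1$ clusters. One is called $0$, and the others are triples $(j,\sigma,\tau)$ with $\sigma,\tau\in\{+,-\}$. Row $0$ of $U$ is zero, and row $(j,\sigma,\tau)$ is $\sigma\tau f_j^T/6$. Then $U^TU=I$. The matrix $\Pi=I-UU^T$ projects onto $\ker U^T$, which contains $e_0$, $\mathbf 1$, and the vectors

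$$\rho_{j\sigma}=e_{(j,\sigma,+)}+e_{(j,\sigma,-)},\qquad\kappa_{j\tau}=e_{(j,+,\tau)}+e_{(j,-,\tau)}.$$

Put $\mathbf 1'=\mathbf 1-e_0$ and

$$\delta=\frac{\varepsilon}{100k},\qquad\theta=\frac{\delta}{20k},\qquad\mu=\frac{\delta}{C_1k^5},$$

where $C_1$ is a large absolute integer. Choose $C$ so that $\eta_0\le\mu\delta/8$.

Define the stress matrix $\Gamma$ by its columns:

$$\Gamma e_0=\mathbf 1',\qquad\Gamma e_{(j,\sigma,\tau)}=e_0+\delta(2\cdot\mathbf 1'-\rho_{j\sigma}-\kappa_{j\tau}).$$

It is symmetric and has zero diagonal. Its off-diagonal entries are $1$ in row and column $0$, and $\delta$ or $2\delta$ elsewhere. Moreover $\Gamma\Pi=\Pi\Gamma=\Gamma$ and $\|\Gamma\|\le k$.

*Step 2: the samples.* For every cluster $h$, including $0$, take the nearly pure sample

$$\nu_h=(1-\mu)e_h+\frac{\mu}{k-1}\mathbf 1'.$$

These samples span $\mathbb R^k$. For every $h\ne0$, also take the *control samples* $\Gamma e_h+\theta w$, divided by their coordinate sums, for the following vectors $w$:

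- $w=\pm(v-v_h\mathbf 1)$, for every column $v$ of $\Pi$;
- if $h=(j,+,+)$, then $w=6U\ell-\beta\mathbf 1$, for every test $\langle\ell,Gf_j\rangle\ge\beta$.

Let $P$ have all these samples as columns. There are $O(k^2)$ of them.

In every case $\theta\|w\|\le\delta/2$. Before normalization, a control sample therefore has entry $0$ within $\delta/2$ of one, entry $h$ within $\delta/2$ of zero, and all other entries in $[\delta/2,5\delta/2]$. Its sum is at least one. After normalization it is within $\varepsilon/10$ of $e_0$ in $\ell_1$. Thus $K$ is within $\varepsilon$ of the ideal kernel that places $\nu_h$ in cluster $h$ and all control samples in cluster $0$.

The inner products among the $\nu_h$ are positive, as are those among samples of cluster $0$. It remains to compare a control sample with $\nu_l$ for $l\ne0$. The entry $w_h$ is either zero or $\langle\ell,f_j\rangle-\beta\ge-\eta_0$. So the inner product before normalization is at least $\mu\delta/4-\eta_0>0$. This proves (a).

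*Step 3: feasible rotations.* Let $G$ be as in (c). The orthogonal matrix $R_G$ fixes $\ker U^T$ pointwise, so it preserves column sums and coordinate $0$. Every other coordinate of $R_G\nu_h$ is at least $\mu/k-\eta_0>0$, and coordinate $h$ is at least $1-\varepsilon$.

An unnormalized control sample is sent to $\Gamma e_h+\theta R_Gw$, which obeys the entrywise bounds that follow from $\theta\|w\|\le\delta/2$. Its only possibly negative entry is $\theta(R_Gw)_h$. This is zero for the first kind of $w$. For the second kind it equals

$$\theta(\langle\ell,Gf_j\rangle-\beta)\ge-\zeta.$$

After normalization, setting a negative entry to zero and compensating in entry $0$ gives a point of the simplex within $2\zeta$. This proves (c).

*Step 4: every NMF is close to the identity.* Write an NMF as in (2), and let $a_i,b_i$ be the rows of $A,B$. They have non-negative inner products with all samples, and

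$$\sum_i\langle a_i,\nu_h\rangle\langle b_i,\nu_l\rangle=\langle\nu_h,\nu_l\rangle.$$

The right side is at least $1/2$ for $h=l$, and at most $\mu$ otherwise. For each $h$, choose $i$ with $\langle a_i,\nu_h\rangle\langle b_i,\nu_h\rangle\ge1/(2k)$. Then, for $l\ne h$,

$$0\le\langle a_i,\nu_l\rangle\le2k\mu\langle a_i,\nu_h\rangle,\qquad0\le\langle b_i,\nu_l\rangle\le2k\mu\langle b_i,\nu_h\rangle.$$

Since $2k\mu<1$, different clusters receive different indices $i$. Relabel so that $i=h$.

The matrix with columns $\nu_l$ is within $2\mu\sqrt k$ of $I$. Hence $a_h$ and $b_h$ are positive multiples of vectors within $O(k^{3/2}\mu)$ of $e_h$. Rescale both to have coordinate sum one, keeping the same names. Now

$$\|a_h-e_h\|+\|b_h-e_h\|=O(k^2\mu),\qquad A^T\Omega B=I, \tag{8}$$

where $\Omega=\operatorname{diag}(\omega_h)$ has positive diagonal.

*Step 5: the stress forces equality.* Put $s_h=\langle a_h,\Gamma e_h\rangle$ and $s_h^*=\langle b_h,\Gamma e_h\rangle$. For $h\ne0$, control samples of the first kind give

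$$s_h\ge\theta\|\Pi(a_h-e_h)\|_\infty.$$

For $h=0$ we have $s_0=\sum_{l\ne0}\langle a_0,\nu_l\rangle$, with every term in $[0,s_0]$. The definition of $\nu_l$ and $\langle a_0,\mathbf 1\rangle=1$ then give $\|a_0-e_0\|_\infty\le2s_0$. In both cases

$$s_h\ge0,\qquad\|\Pi(a_h-e_h)\|\le\sqrt k\,s_h/\theta. \tag{9}$$

The same statements hold for $b_h$ and $s_h^*$.

Since $\Gamma$ has zero diagonal,

$$b_h^T\Gamma a_h=s_h+s_h^*+(b_h-e_h)^T\Gamma\Pi(a_h-e_h).$$

By (8) and (9), the last term has absolute value $O(k^{9/2}\mu/\delta)s_h$. This is at most $s_h/2$ when $C_1$ is large. Therefore

$$0=\operatorname{tr}\Gamma=\operatorname{tr}(\Gamma A^T\Omega B)=\sum_h\omega_hb_h^T\Gamma a_h\ge\frac12\sum_h\omega_h(s_h+s_h^*).$$

All $s_h$ and $s_h^*$ vanish, and (9) gives $A\Pi=B\Pi=\Pi$.

*Step 6: reading off $G$.* Multiplying $A^T\Omega B=I$ by $\Pi$ on both sides gives $\Pi\Omega\Pi=\Pi$. Evaluate this between $e_0$ and $e_0$, and between $\rho_{j\sigma}$ and $\kappa_{j\tau}$. Since the last two vectors overlap only at $(j,\sigma,\tau)$, we obtain $\Omega=I$.

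Hence $A^T\Pi=A^TB\Pi=\Pi$. Together with $A\Pi=\Pi$, this shows that $A=R_G$ for $G^T=U^TAU$. Also $B=A^{-T}=R_{G^{-T}}$.

Finally, let $h=(j,+,+)$. As $s_h=0$, control samples of the second kind give

$$0\le\langle a_h,6U\ell-\beta\mathbf 1\rangle=\langle\ell,Gf_j\rangle-\beta.$$

The same argument with $b_h$ applies to $G^{-T}$. So $G\in\mathcal G$, proving (b). ■

## Appendix C. Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1** First make the system sparse. Scale each inequality as required, and split it using variables for its partial sums, which lie in $[-1,1]$. Then replace the occurrences of each variable by copies joined in a chain of equalities. The size grows by a constant factor. The new variables are linear functions of the old ones, so we may identify the two solution sets.

Apply Proposition 3 with $\eta_0=\varepsilon^2d^{-C}$, and then Proposition 4. Set $P(x)=R_{G(x)}P$. Part (a) follows from part (c) of each proposition with $\zeta=0$.

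Every element of $\mathcal G$ is an orthogonal matrix $G(x)$ with $x\in S$. So every NMF is equivalent to some $(P(x),P(x))$. If the pairs for $x$ and $x'$ are equivalent, then $R_{G(x')}=\pi R_{G(x)}$ for a permutation $\pi$. Both rotations are within $\eta_0$ of $I$, so $\pi=I$. Proposition 3(b) then gives $x=x'$, proving (b).

From an NMF we recover $A=WP^T(PP^T)^{-1}$. Permuting its rows and dividing them by their sums gives $R_{G(x)}$. Then $G(x)^T=U^TR_{G(x)}U$ and $x_v=G(x)_{bi}/(\eta G(x)_{ii})$. These operations are rational, which proves (c). ■

**Proof of Corollary 2** A simplicial complex is the set given by $x\ge0$, $\sum_vx_v=1$, and $\prod_{v\in F}x_v=0$ for each non-face $F$. A real algebraic number, after rational scaling into $[-1,1]$, is the only root of its minimal polynomial in some closed rational interval. Name the monomials and apply Theorem 1. ■

The remaining proofs use a way of making a variable visible in the clustering.

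**Lemma 8 (Probe Samples)** *For each variable $v$, one can append a rational sample to $P$ without changing the rank, the strict positivity of $K$, or the correspondence between factorizations and $S$. There are two clusters $h_+,h_-$ such that, in the LSD for $x$, the sample is assigned to $h_+$ if $x_v>0$ and to $h_-$ if $x_v<0$. For every $x\in S_0$, its two largest entries after rotation by $R_{G(x)}$ are at $h_+,h_-$, and their difference has the sign of $x_v$ and magnitude at least $\eta|x_v|/(24k)$.*

**Proof** Take $b,i$ from Proposition 3(b), and $j$ with $f_j=e_i$. Put $h_\pm=(j,+,\pm)$ and

$$p=\frac14\rho_{j+}+\frac1{2k}\mathbf 1+\frac1{4k}Ue_b.$$

For orthogonal $G$, the matrix $R_G$ fixes the first two terms and sends the third to a vector of norm $1/(4k)$. So $R_Gp$ has sum one and all entries at least $1/(4k)$. The new sample therefore excludes no solution. It has positive inner product with every old sample, since an old sample has at most one negative entry, of magnitude at most $\eta_0$.

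The entries of $R_Gp$ at $h_\pm$ exceed $1/4$, and all others are at most $3/(4k)$. The entry at $h_+$ minus that at $h_-$ is $G_{bi}/(12k)$. Now use Proposition 3(b) and $G(x)_{ii}\ge1/2$. ■

## Appendix D. Proof of Theorem 5

**Proof** Existence of each factorization is a system of polynomial conditions of polynomial size. So is existence of two inequivalent factorizations: by (2), inequivalence means that some row of one left factor is proportional to no row of the other. Existence of two different LSD clusterings is expressed by adding zero-one assignment variables. This gives the upper bounds.

Abrahamsen et al. (2022) proved that it is $\exists\mathbb R$-complete to decide solvability in $[1/2,2]$ of equations of the forms $x=1$, $x+y=z$ and $xy=1$. Halving all variables, and adding a variable fixed to $1/4$, gives a system in our sense. Theorem 1 now proves (a).

Given a system with solution set $S$, add variables $w,z$ and the constraints

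$$w^2=w,\qquad z=2w-1,\qquad-w\le x_v\le w.$$

Replace each original inequality $\langle a,x\rangle\le b$ by $\langle a,x\rangle\le bw$, and keep the product equations. The new system has exactly one solution with $z=-1$, in which $w=0$ and $x=0$. Its other solutions have $z=1$ and form a copy of $S$. By Theorem 1, its matrix always has an LSD, and each of the three factorizations is unique exactly when $S$ is empty. This proves (b).

For (c), append the probe for $z$. Every other sample keeps its ideal cluster in every LSD. The probe joins $\nu_{h_-}$ when $z=-1$, and $\nu_{h_+}$ when $z=1$. These are different partitions, so the clustering is unique exactly when $S$ is empty. ■

## Appendix E. Proofs of Theorems 6 and 7

Both proofs use the system

$$x_{i+1}=x_i^2\quad(0\le i<r),\qquad x_r\le0,\qquad z=x_0-\tfrac14. \tag{10}$$

It is sparse after scaling its inequalities. Its only solution has all $x_i=0$ and $z=-1/4$. Apply Propositions 3 and 4 with $\varepsilon=1/8$. Then $k^{2-o(1)}\le r\le k^2$ and $\eta\ge k^{-O(1)}$, and $K$ has encoding length $k^{O(1)}$.

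For $0\le u\le1/2$, let $x(u)$ satisfy the equations of (10) with $x_0=u$. It violates only $x_r\le0$, by $u^{2^r}$. Write $R(u)=R_{G(x(u))}$. The two propositions give

$$\|R(u)P-(R(u)P)_\Delta\|_F\le2\sqrt n\,u^{2^r}. \tag{11}$$

**Proof of Theorem 6** Put $\hat P=(R(u)P)_\Delta$, and let $u\to0$ with $r\ge1$ fixed. By (11),

$$\|K-\hat P^T\hat P\|_F=O(u^{2^r}).$$

Proposition 3(b) gives $\|R(u)-R(0)\|\ge\eta u/2$. Since $P$ has rank $k$, the distance from $\hat P$ to every relabeling of the unique LSD $R(0)P$ is $\Omega(u)$. So (3) forces $\vartheta\le2^{-r}$.

For any larger number of clusters, replace $K$ and $\hat P$ by their direct sums with an identity matrix. In an LSD, the new samples have norm one and so are vertices of the simplex. Orthogonality excludes all other samples from their clusters, so the LSD remains unique. This proves the upper bound for every large $k$.

For the lower bound we use the following theorem of Basu and Mohammad-Nezhad (2024). Let $\phi,\psi$ be continuous semialgebraic functions on a compact semialgebraic subset of $\mathbb R^q$, with $\phi^{-1}(0)\subseteq\psi^{-1}(0)$. Suppose the set and the two graphs have quantifier-free descriptions by polynomials of degree at most $D\ge2$. Then $|\psi|^L\le c|\phi|$ for some constant $c$ and some positive integer $L\le(8D)^{2(q+7)}$.

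Let $P$ now be the unique LSD of an arbitrary rank-$k$ matrix $K=P^TP$. For $R\in O(k)$, let $\phi(R)$ be the largest violation among the linear conditions $RP\ge0$ and $P^TR^T\mathbf 1=\mathbf 1$. Let $\psi(R)=\min_\pi\|R-\pi\|_F^2$. By uniqueness, both vanish exactly on the permutation matrices. The cited theorem applies with $q=k^2$ and $D=2$, so $L=2^{O(k^2)}$.

Given $\hat P$, put $\hat K=\hat P^T\hat P$ and $\zeta=\|K-\hat K\|_F$. The Procrustes formula and the inequality of Powers and Størmer (1970) give, respectively,

$$\min_{R\in O(k)}\|\hat P-RP\|_F^2\le\|\hat K^{1/2}-K^{1/2}\|_F^2\le\|\hat K-K\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm. With constants depending on $K$, a minimizer $R$ therefore satisfies $\|\hat P-RP\|_F=O(\sqrt\zeta)$ and $\phi(R)=O(\sqrt\zeta)$. Thus $R$ is within $O(\zeta^{1/(4L)})$ of a permutation. Since $\zeta$ is bounded, (3) holds with $\vartheta=1/(4L)$. ■

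**Proof of Theorem 7** Append the probe for $z$ to the matrix built from (10), and let $n_0$ be the resulting number of samples. Add $n_0$ copies each of the probe, of $\nu_{h_+}$ and of $\nu_{h_-}$. Call the resulting matrix $Q$, and put $K=Q^TQ$. By (2), duplicates do not affect the factorizations. The unique LSD clustering groups the probes with the copies of $\nu_{h_-}$.

Start at $R_0=R(1/2)$, which lies in $SO(k)$ because it is close to $I$. There $z=1/4$, so the probes are grouped with the copies of $\nu_{h_+}$. By Lemma 8, the largest entry of every column of $R_0Q$ exceeds the others by at least $k^{-O(1)}$.

Let $\zeta_t=\|R_tQ-P_t\|_F$. The bound (11) also holds for $Q$, so $\zeta_0\le k^{O(1)}2^{-2^r}$. Both steps of (4) are minimizations, and therefore

$$\zeta_{t+1}\le\|R_{t+1}Q-P_t\|_F\le\zeta_t.$$

It follows that $\|R_{t+1}Q-R_tQ\|_F\le2\zeta_0$, and hence $\|R_tQ-R_0Q\|_F\le2t\zeta_0$.

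Take $T=2^{2^{r-1}}$. For large $r$ and $t\le T$, no column changes the position of its largest entry. Projection onto the simplex has the form $y\mapsto(y-\lambda\mathbf 1)_+$, so it preserves that position. The three added groups are thus partitioned wrongly throughout. Every relabeling misassigns at least one whole group, which is a quarter of the samples. Finally, for large $r$,

$$\|K-P_t^TP_t\|_F\le k^{O(1)}\zeta_0\le1/T.\qquad■$$

## References

M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *Journal of the ACM*, 69(1), 2022.

R. Arora, M. R. Gupta, A. Kapila, and M. Fazel. Similarity-based clustering by left-stochastic matrix factorization. *JMLR*, 14, 2013.

S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. *Proc. STOC*, 2012.

G. Barbarino, N. Gillis, and S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

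S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. *Forum of Mathematics, Sigma*, 12, 2024.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. National Academy of Sciences*, 32, 1946.

D. Chistikov, S. Kiefer, I. Marušić, M. Shirmohammadi, and J. Worrell. Nonnegative matrix factorization requires irrationality. *SIAM J. Applied Algebra and Geometry*, 1, 2017.

R. Connelly. Rigidity and energy. *Inventiones Mathematicae*, 66, 1982.

D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Computation*, 9, 1990.

M. G. Dobbins, A. Holmsen, and T. Miltzow. A universality theorem for nested polytopes. arXiv:1908.02213, 2019.

D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*, 2003.

K. Huang, N. D. Sidiropoulos, and A. Swami. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Processing*, 62, 2014.

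R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Analysis and Applications*, 42, 2021.

A. Majumdar. Constrained nonnegative Gram feasibility is $\exists\mathbb R$-complete. arXiv:2603.19976, 2026.

N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics*, 1346, 1988.

A. Moitra. An almost optimal algorithm for computing nonnegative rank. *SIAM J. Computing*, 45, 2016.

D. Mond, J. Smith, and D. van Straten. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proc. Royal Society A*, 459, 2003.

R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

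Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.

A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.

A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45, 2011.

S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optimization*, 20, 2009.
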